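\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\begin{document}

\title{Pareto Optimal Auctions with Budget Constraints:\\ The Limits of Undominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Budget constraints often rule out truthful Pareto optimal auctions. We ask whether it helps to give up truthfulness and assume only that bidders avoid weakly dominated strategies. We consider divisible goods, hard budgets, and all deterministic bounded mechanisms that are individually rational and pay no subsidies. For two bidders with concave valuations that can be scaled down, and budgets ranging over intervals, we prove a revelation principle: Pareto optimality in undominated strategies implies Pareto optimality in dominant strategies. For two or more bidders with unrestricted additive values, we show that Pareto optimality can be guaranteed if and only if there is one good and every budget is known. In that case, at distinct positive values, the clinching outcome is always a limit of undominated outcomes. With private budgets, the impossibility persists in arbitrarily large markets.

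\textbf{Keywords:} Budget Constraints, Undominated Strategies, Revelation Principle, Clinching Auction
\end{abstract}

\section{Introduction}

Consider a travel agency that buys search advertising. It knows what a click on each keyword is worth and how much it can spend in a day, and the search engine knows neither. The search engine would like to leave no gains from trade on the table. Dobzinski et al.\ (2012) showed that no deterministic truthful auction can promise this, even for one keyword, if it is individually rational and pays no subsidies.

The search engine, however, does not need the agency to tell the truth. It only needs a good outcome from whatever the agency might reasonably do. This is the idea behind the Sort-Cut auction of Hafalir et al.\ (2012), in which understatements are weakly dominated and overstatements do not reduce revenue. Their efficiency result stops short of the goal in three ways. One bidder may be misplaced, the bidders must reach an equilibrium, and there is only one good. They single out several goods as the main open direction.

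In this paper we ask whether any auction can complete this program by dominance arguments. We allow arbitrary strategy sets, so bidders may send extra messages, bid over many rounds, or trade after a first allocation. We require the mechanism to be deterministic and \emph{bounded}, meaning that every dominated strategy is dominated by an undominated one. We call it \emph{efficient} if all undominated play yields a Pareto optimal, individually rational outcome without subsidies.

The difficulty is that undominated strategies obey no general revelation principle. Even with two agents and two types each, a mechanism may need arbitrarily many strategies (Carroll 2014). An impossibility theorem for truthful auctions therefore says nothing, by itself, about this larger class.

We show that Pareto optimality restores the revelation principle for two bidders. Let the allocations form a compact convex set, let the valuations be continuous, concave and closed under scaling down, and let each budget be known or range over an interval. Then every bounded efficient mechanism has a truthful one among the limits of its undominated outcomes (Theorem~\ref{rev}). The truthful mechanism inherits any revenue guarantee of the original, and its utilities are uniquely determined.

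We use this to settle the additive case for any number $n\ge2$ of bidders, any number of divisible goods, and any sets of possible budgets. With unrestricted nonnegative values, a bounded efficient mechanism exists exactly when there is one good and all budgets are known (Theorem~\ref{class}). A single bidder with two possible budgets is enough to rule it out, and so is a second good.

Competition does not remove the obstacle. For one good, the impossibility holds on a finite set of types in which every budget is an arbitrarily small fraction of every value (Theorem~\ref{large}). Lastly, in the one case where efficient mechanisms exist, none can guarantee more revenue than the clinching auction at any profile of distinct positive values, whatever the number of bidders (Theorem~\ref{clinch}).

The idea is to follow a bidder's strategies as her valuation is scaled up and down in small steps. Going up bounds her utility from below, and going down bounds it from above. In an arbitrary mechanism the two paths receive different allocations, and the bounds need not meet. Under Pareto optimality, the allocations can differ only through an exhausted budget. A bidder who pays her whole budget has her allocation tied to her utility, and her utility is tied to the allocations at lower steps. So a discrepancy can only grow out of an earlier one, and there is none at the bottom.

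We review the literature next. Section 2 gives the model and the basic comparison. Section 3 proves the revelation principle and the impossibility results, and Section 4 treats the clinching auction. Section 5 discusses the scope of the results.

\subparagraph{Related Literature}

Dobzinski et al.\ (2012) adapt the clinching auction of Ausubel (2004) to known budgets. They prove uniqueness among truthful mechanisms for two bidders, and deduce the impossibility for private budgets from a profitable overstatement. Bhattacharya et al.\ (2010) study the auction for a divisible good and make it truthful for private budgets by randomizing payments.

Further impossibilities, with known budgets, are due to Fiat et al.\ (2011), Lavi and May (2012), D\"utting et al.\ (2015) for heterogeneous divisible goods, and Goel et al.\ (2015) for decreasing marginal values. Baisa (2020) studies efficiency under general wealth effects. These impossibility results concern truthful mechanisms. Once Theorem~\ref{rev} is available, our Propositions~\ref{one} and~\ref{two} reduce to versions of the results of Dobzinski et al.\ and D\"utting et al., which we prove in the form we need.

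Implementation in undominated strategies goes back to B\"orgers (1991) and Jackson (1992). Jackson introduced boundedness because, without it, endless chains of better strategies implement almost anything. Bounded mechanisms can still do more than truthful ones. Yamashita (2015) shows this in bilateral trade, and Mukherjee et al.\ (2019) implement the whole Pareto correspondence in an abstract social choice model. Babaioff et al.\ (2009) use undominated strategies in combinatorial auctions.

Our ascending ladders are the chains of dominance that Yamashita (2015) uses to bound information rents from below. What we add is a comparison with descending ladders that closes this bound. The uniqueness of utilities is a counterpart, for budgets, of Holmstr\"om's (1979) theorem on Groves mechanisms. There, efficiency determines the allocation in advance. Here the allocation depends on the payments.

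\section{The Model and Ladders}

There are $n$ bidders and a nonempty compact convex set $X\subset\mathbb R^d$ of allocations. Bidder $i$ has a type $\theta_i=(b_i,v_i)\in B_i\times V_i$. Here $B_i\subset(0,\infty)$ is her nonempty set of possible budgets, and $V_i$ is a nonempty set of continuous concave functions $X\to[0,\infty)$. We assume that $v\in V_i$ implies $zv\in V_i$ for all $z\in(0,1]$. An outcome is a pair $(x,p)\in X\times\mathbb R^n$, and it gives utility
\[
u_i(x,p;\theta_i)=\begin{cases}v_i(x)-p_i&\text{if }p_i\le b_i,\\ -C&\text{if }p_i>b_i,\end{cases}
\]
where $0<C\le\infty$. The auctioneer's utility is $\sum_ip_i$.

In the \emph{additive model} there are $m$ divisible goods in unit supply, and $V_i$ consists of all valuations $\sum_jv_{ij}x_{ij}$ with $v_{ij}\ge0$.

\begin{definition}
An outcome is \emph{acceptable} at $\theta$ if it is individually rational ($u_i\ge0$ for all $i$), pays no subsidies ($p\ge0$), and is Pareto optimal. The last condition means that no outcome in $X\times\mathbb R^n$ is at least as good for all bidders and the auctioneer, and better for one of them.
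\end{definition}

Individual rationality implies $p_i\le b_i$. We say that bidder $i$ is \emph{exhausted} if $p_i=b_i$. For one good and positive additive values, an individually rational outcome is Pareto optimal exactly when it satisfies the \emph{no-trade condition} of Dobzinski et al.\ (2012): the good is fully allocated, and a bidder gets a positive amount only if every bidder with a higher value is exhausted.

A mechanism consists of arbitrary nonempty strategy sets $S_i$ and a function $g$ from strategy profiles to outcomes. Thus all mechanisms are deterministic. A strategy \emph{dominates} another for type $\theta_i$ if it is at least as good against every $s_{-i}$ and better against some. Let $S_i(\theta_i)$ be the set of undominated strategies. The \emph{undominated outcomes} at $\theta$ are the outcomes $g(s)$ with $s\in\prod_iS_i(\theta_i)$.

\begin{definition}
A mechanism is \emph{bounded} if, for every type, every dominated strategy is dominated by an undominated one. It is \emph{efficient} if, at every $\theta$, every undominated outcome is acceptable.
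\end{definition}

We use boundedness only through the following \emph{replacement property}.
\begin{quote}
(R) For every strategy $s_i$ and type $\theta_i$, some $s_i'\in S_i(\theta_i)$ is at least as good as $s_i$ for $\theta_i$ against every $s_{-i}$.
\end{quote}
We call $s_i'$ a \emph{replacement} of $s_i$ for $\theta_i$. The same replacement works against all opposing strategies at once.

\begin{definition}
Fix a budget $b$, a valuation $v$, and numbers $0=z^0<z^1<\dots<z^K$ such that each $\theta^k=(b,z^kv)$, $k\ge1$, is a type of bidder $i$. A \emph{ladder} is a sequence of strategies $s^k\in S_i(\theta^k)$, $k=1,\dots,K$. It is \emph{ascending} if $s^{k+1}$ is a replacement of $s^k$ for $\theta^{k+1}$, for each $k<K$. It is \emph{descending} if $s^k$ is a replacement of $s^{k+1}$ for $\theta^k$, for each $k<K$.
\end{definition}

By (R), ascending ladders exist, and every strategy in $S_i(\theta^K)$ is the top of a descending ladder.

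Fix undominated strategies of the other bidders in an efficient mechanism. Let $q^k$ be the value of $v$ at the allocation that results from $s^k$, and let $U^k$ be the utility of $\theta^k$. The payment is at most $b$, so type $\theta^j$ would get $U^k+(z^j-z^k)q^k$ by playing $s^k$. Also $0\le U^1\le z^1q^1$. An ascending ladder therefore satisfies
\begin{equation}\label{up}
U^k\ \ge\ \sum_{j=1}^{k-1}(z^{j+1}-z^j)\,q^j\qquad\text{for all }k,
\end{equation}
and a descending ladder satisfies
\begin{equation}\label{down}
U^k\ \le\ \sum_{j=1}^{k}(z^j-z^{j-1})\,q^j\qquad\text{for all }k.
\end{equation}

To connect these bounds, we need a description of Pareto optimality.

\begin{proposition}\label{po}
Let $n=2$. An individually rational outcome $(x,p)$ is Pareto optimal if and only if
\begin{enumerate}
\item[(i)] no allocation has at least the value of $x$ for both bidders and a higher value for one, and
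\item[(ii)] bidder $i$ is exhausted whenever some allocation has both a higher value for her and a higher total value than $x$.
\end{enumerate}
Moreover, the set of acceptable outcomes at each $\theta$ is compact.
\end{proposition}

\begin{proof}
In the Appendix.
\end{proof}

The next proposition is the main step. It says that a bidder who descends against an ascending opponent does essentially no better than when the roles are reversed.

\begin{proposition}\label{comp}
Let $n=2$, let $v_1,v_2$ be valuations bounded by $M>0$, and let $b_1,b_2>0$, $\eta\ge0$, $K\ge2$ and $\delta=1/K$. Consider two arrays of outcomes, indexed by $1\le k,l\le K$:
\begin{itemize}
\item $o(k,l)$ is acceptable for the types $(b_1+\eta,k\delta v_1)$ and $(b_2,l\delta v_2)$;
\item $\hat o(k,l)$ is acceptable for the types $(b_1,k\delta v_1)$ and $(b_2,l\delta v_2)$.
\end{itemize}
Suppose that in $o$, with $z^j=j\delta$, bidder 1 satisfies \eqref{down} for each fixed $l$ and bidder 2 satisfies \eqref{up} for each fixed $k$. Suppose that in $\hat o$ bidder 1 satisfies \eqref{up} and bidder 2 satisfies \eqref{down}. Then bidder 1's utilities obey
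\[
U_1(K,K)\le\hat U_1(K,K)+\varepsilon(2\delta M+\eta),
\]
where $\varepsilon(\cdot)$ is continuous, depends only on $M,b_1,b_2$, and has $\varepsilon(0)=0$.
\end{proposition}

\begin{proof}
In the Appendix.
\end{proof}

\section{Truthfulness, Additive Values, and Large Markets}

\subsection{Truthfulness}

A direct mechanism $f$ maps reported types to outcomes. It is \emph{acceptable} if $f(\theta)$ is acceptable at $\theta$ for all $\theta$. It is \emph{truthful} if no bidder ever gains from a misreport.

\begin{theorem}\label{rev}
Let $n=2$, and let a bounded efficient mechanism be given. There is an acceptable direct mechanism $f$ with the following properties.
\begin{enumerate}
\item[(a)] Each $f(\theta)$ is a limit of undominated outcomes at $\theta$.
\item[(b)] If $B_1$ and $B_2$ are intervals, possibly single points, then $f$ is truthful. For arbitrary budget sets, a misreport can be profitable only if it overstates the budget and leads to a payment exactly equal to the true budget.
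\item[(c)] Every acceptable direct mechanism that is truthful about valuations, at each fixed pair of budgets, gives the bidders the same utilities as $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $K\ge2$ and each type $\theta_i=(b_i,v_i)$, fix an ascending ladder with $z^k=k/K$, and call its top strategy $s_i^K(\theta_i)$. Put
\[
f^K(\theta)=g\big(s_1^K(\theta_1),s_2^K(\theta_2)\big).
\]
The acceptable sets are compact. By Tychonoff's theorem, a subnet of $(f^K)$ converges at every $\theta$ to an acceptable direct mechanism $f$. This gives (a).

Fix $\theta$, a strategy $s$ of bidder 1, and $\eta\ge0$ with $b_1+\eta\in B_1$. We build the arrays of Proposition~\ref{comp}. In $o$, bidder 2 uses her ascending ladder, and bidder 1 descends from a replacement of $s$ for the type $(b_1+\eta,v_1)$. In $\hat o$, bidder 1 uses her ascending ladder, and bidder 2 descends from $s_2^K(\theta_2)$. Then $\hat o(K,K)=f^K(\theta)$, so
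\begin{equation}\label{almost}
u_1\big(g(s,s_2^K(\theta_2));(b_1+\eta,v_1)\big)\le u_1\big(f^K(\theta);\theta_1\big)+\varepsilon(2M/K+\eta).
\end{equation}
Consider a misreport $\theta_1'=(b_1',v_1')$, and let $f(\theta_1',\theta_2)=(x',p')$. We apply \eqref{almost} with $s=s_1^K(\theta_1')$.
\begin{itemize}
\item If $p_1'>b_1$, the misreport yields $-C$ and is not profitable.
\item If $p_1'<b_1$ or $b_1'\le b_1$, then bidder 1's payment in $f^K(\theta_1',\theta_2)$ is eventually at most $b_1$ along the subnet. Taking limits with $\eta=0$ gives $v_1(x')-p_1'\le u_1(f(\theta);\theta_1)$.
\item If $p_1'=b_1<b_1'$ and $B_1$ is an interval, take $0<\eta<b_1'-b_1$. The payment is eventually at most $b_1+\eta$, so $v_1(x')-p_1'\le u_1(f(\theta);\theta_1)+\varepsilon(\eta)$. Now let $\eta\to0$.
\end{itemize}
Bidder 2 is symmetric, and (b) follows.

For (c), let $f'$ be such a mechanism. In both $f$ and $f'$, truthful reports satisfy both \eqref{up} and \eqref{down}. Apply Proposition~\ref{comp} with $o$ taken from $f$, $\hat o$ taken from $f'$, and $\eta=0$. Letting $K\to\infty$ shows that bidder 1's utility in $f$ is at most her utility in $f'$. Exchanging the mechanisms, and then the bidders, completes the proof.
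\end{proof}

By (a), if the original mechanism guarantees revenue $R(\theta)$, so does $f$. The same is true of every guarantee described by closed sets of outcomes.

\subsection{Additive Values}

We now turn to the additive model with any $n\ge2$. Given a bounded efficient mechanism, choose two bidders. Give the others zero valuations, and fix their budgets and undominated strategies. They pay nothing, so the outcomes are acceptable for the two chosen bidders. The sets $S_i(\theta_i)$ of these two bidders still satisfy (R). The proof of Theorem~\ref{rev} used nothing else, so its conclusions hold for every pair of bidders.

We recall the \emph{clinching auction} for one good and known budgets. A price $\pi$ rises from zero, and each bidder leaves when it reaches her value. An active bidder buys, at the current price, whatever part of the remaining supply the other active bidders cannot afford. This auction is truthful and acceptable for any number of bidders (Dobzinski et al.\ 2012, Bhattacharya et al.\ 2010).

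With two active bidders whose budgets are $a\ge c$, it runs as follows. Nothing is sold below $\pi=c$. The richer bidder then buys at rate $c/\pi^2$, so she has paid $c\ln(\pi/c)$ when the price is $\pi$. The remaining budgets become equal at $\pi^*=ce^{a/c-1}$, and from then on each bidder buys at rate $c\pi^*/\pi^3$. The remaining supply is positive at every price. When one bidder leaves, the other buys all of it.

\begin{proposition}\label{one}
In the additive model with $n\ge2$ and one good, no bounded mechanism is efficient if some bidder has two possible budgets.
\end{proposition}

\begin{proof}
Let $b<b'$ belong to $B_1$, fix $b_2\in B_2$, and let $f$ be given by Theorem~\ref{rev} for bidders 1 and 2. By (c), its utilities are those of the clinching auction at the reported budgets. For $v_1<v_2$, bidder 1's utility is differentiable in $v_1$, and truthfulness about values makes her allocation its derivative. So her allocation and payment are also those of the clinching auction. Take $v_2$ large.
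\begin{itemize}
\item Suppose $b<b_2$. With a budget $a$, bidder 1 starts buying at the price $T(a)=ae^{b_2/a-1}$ if $a\le b_2$, and at $T(a)=b_2$ otherwise. Since $T$ is strictly decreasing on $(0,b_2]$, we have $T(b')<T(b)$. For $v_1$ slightly above $T(b')$, reporting $b$ yields utility zero. Reporting $b'$ yields positive utility and a payment below $b$.
\item Suppose $b\ge b_2$, and take $v_1$ slightly above $\pi^*=b_2e^{b/b_2-1}$. The reports $b$ and $b'$ lead to the same purchases up to $\pi^*$. Between $\pi^*$ and $v_1$, she buys at rate $b_2/\pi^2$ with $b'$, and at the lower rate $b_2\pi^*/\pi^3$ with $b$. So $b'$ yields higher utility. Her payment is close to $b-b_2$, and hence below $b$.
\end{itemize}
Both cases contradict (b).
\end{proof}

\begin{proposition}\label{two}
In the additive model with $n\ge2$ and at least two goods, no bounded mechanism is efficient, whatever the budget sets are.
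\end{proposition}

\begin{proof}
Fix two bidders and a budget for each, and choose the labels and the unit of money so that $1=b_1\le b_2$. Theorem~\ref{rev} gives a truthful acceptable mechanism. We use valuations that vanish outside two goods. Pareto optimality has two immediate consequences. A good that someone values is fully allocated to bidders who value it. Also, a bidder who is not exhausted holds all of any good that she values more than her opponent does.

Fix bidder 2's values $w\in[0.55,0.7]^2$. Let $U$ be bidder 1's utility as a function of her two values, and let $(y_1,y_2)$ be her bundle. By truthfulness, $U$ is convex and continuous, and the bundle is a subgradient.

First let her values be $(a,0)$. Bidder 2 can obtain good 2 for an arbitrarily small payment, by reporting a small value for it and zero for good 1. Her truthful utility is thus at least $w_2$. So she pays at most $w_1$ and is not exhausted. Hence $y_1=0$ for $a<w_1$. For $w_1<a<1$, bidder 1 is not exhausted, so $y_1=1$. It follows that $U(100,0)=100-w_1$.

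Next let her values be $(100,a)$ with $0\le a\le1$. Her utility is at least $100-w_1$, which forces $y_1>0.98$. Bidder 2's bundle is then worth less than 1, so she is not exhausted. Hence $y_2=0$ for $a<w_2$, and
\[
U(100,w_2)=100-w_1.
\]

For $a>w_2$, bidder 1 cannot get all of both goods. Otherwise the type $(100,w_2)$ would obtain at least $99+w_2>100-w_1$ by imitation. So she is exhausted, and her utility bound forces $y_2>0$. Then $y_1=1$, since otherwise both bidders would gain if she exchanged $2t$ of good 2 for $t$ of good 1, with $t$ small.

All types $(100,a)$ with $a\in(w_2,1]$ thus pay 1 and get all of good 1. By truthfulness they get the same $y_2$. Continuity of $U$ at $a=w_2$ gives $y_2=(1-w_1)/w_2$.

Against the report $(100,1)$, bidder 2 therefore gets none of good 1 and $1-(1-w_1)/w_2$ of good 2. This is $5/11$ at $w=(0.7,0.55)$ and $1/4$ at $w=(0.55,0.6)$. The type with the higher value for good 2 gets less of it. Adding the incentive constraints between these two types gives a contradiction.
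\end{proof}

\begin{theorem}\label{class}
In the additive model with $n\ge2$ bidders and $m$ divisible goods, a bounded efficient mechanism exists if and only if $m=1$ and every $B_i$ is a single point.
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{one} and~\ref{two}. For sufficiency, take the clinching auction. A truthful report is always at least as good as a false one. It is strictly better when one opponent reports a value strictly between the two and the rest report zero, because a positive supply remains at that price. So the truth dominates every other report, and the auction is bounded and efficient.
\end{proof}

\subsection{Large Markets}

These proofs use profiles with only two serious bidders. One might hope that the problem disappears when each bidder is small and faces many close rivals. The next result shows that it does not. Its proof is independent of Theorem~\ref{rev} and uses finitely many types.

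\begin{theorem}\label{large}
Let $L\ge1$ be an integer and $n\ge2L+1$. Suppose that there is one good, that each budget is $0.1$ or $1$, and that each additive value belongs to
\[
L+\{-0.5,\,-0.4,\,-0.3,\,0.01,\,0.02,\,0.03,\,0.04,\,0.05\}.
\]
No bounded mechanism is efficient on these types. Moreover, there is an $\varepsilon_0>0$, depending on $L$ and $n$, with the following property. Every bounded mechanism whose undominated outcomes are individually rational and pay no subsidies has, at some $\theta$, an undominated outcome at distance at least $\varepsilon_0$ from all acceptable outcomes.
\end{theorem}

\begin{proof}
Suppose a bounded efficient mechanism exists. Call bidders $1,\dots,L+1$ the \emph{leaders} and the rest the \emph{crowd}. Throughout, each member of the crowd has type $(1,L-0.4)$ and plays a fixed undominated strategy.

\emph{Step 1.} The crowd has at least $L$ members and pays at most $L-0.4$ in total, so one of them is not exhausted. A leader of type $(1,L-0.5)$ therefore gets nothing. By (R), that type cannot obtain positive utility by imitation. So at every undominated profile, each leader $i$ has
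\begin{equation}\label{small}
x_i\le p_i/(L-0.5)\le b_i/(L-0.5).
\end{equation}

\emph{Step 2.} Put $w_j=L+0.05$ for $j\le L$ and $w_{L+1}=L+0.03$. For each leader $j$, choose $r_j\in S_j(1,L-0.3)$, and let $t_j$ be a replacement of $r_j$ for $(1,w_j)$. Fix a leader $i$, and let $\omega_i$ be the smallest $w_j$ among the other leaders. We claim that every undominated strategy of her type $(0.1,\omega_i-0.01)$ gets nothing against $t_{-i}$.

At such a profile, let a leader $j\ne i$ switch to the type $(1,L-0.3)$ and the strategy $r_j$. If she is then exhausted, she gets at least $1/(L-0.3)$. If not, the crowd gets nothing, and by \eqref{small} she gets at least
\[
1-\frac{L-1+0.1}{L-0.5}=\frac{0.4}{L-0.5}.
\]
Either way she gets more than $0.4/L$, at a price per unit of at most $L-0.3$. So type $(1,w_j)$ gets utility above $0.12/L$ from $r_j$, and hence from $t_j$.

At the original profile, the $L$ leaders other than $i$ thus have total utility above $0.12$. If they were all exhausted, it would be at most $0.05$. So one of them is not exhausted, and $i$, whose value is lower, gets nothing.

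\emph{Step 3.} Every undominated strategy of $i$'s type $(1,\omega_i-0.02)$ also gets nothing against $t_{-i}$. Otherwise the other $L$ leaders are exhausted. Total payments are at most $L+0.05$, so $p_i\le0.05$. The type $(0.1,\omega_i-0.01)$ can afford this and gets positive utility from the same strategy. By (R), this contradicts Step 2.

\emph{Step 4.} Let every leader $j$ play $t_j$. Since $w_{L+1}=\omega_{L+1}-0.02$, leader $L+1$ gets nothing by Step 3. She is not exhausted, so the crowd gets nothing either. Some leader $i\le L$ then gets at least $1/L$ and pays at most 1. The type $(1,L+0.01)$ obtains positive utility from $t_i$, and hence from a replacement of it. As $\omega_i-0.02=L+0.01$, this contradicts Step 3.

For the last statement, suppose that the largest distance tends to zero along a sequence of mechanisms. In each mechanism, the argument uses only the crowd's strategies and those obtained from the $r_j$ by at most four successive replacements. Index the latter by their sequences of types, and pass to a subsequence on which the finitely many outcomes converge. The limits are acceptable, since the no-trade condition is closed. Each use of (R) survives in the limit, because the imitating type either has budget 1 or faces a limiting payment of at most $0.05<0.1$. Steps 1--4 then give the same contradiction.
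\end{proof}

\section{The Clinching Auction and Other Efficient Mechanisms}

Theorem~\ref{class} leaves one case in which efficient mechanisms exist. We now show that in this case, for any number of bidders, they cannot guarantee more than the clinching auction.

\begin{theorem}\label{clinch}
Consider the additive model with one good and known budgets. In every bounded efficient mechanism, and at every profile $v$ of distinct positive values, the outcome of the clinching auction is a limit of undominated outcomes. In particular, no such mechanism guarantees more revenue at $v$ than the clinching auction.
\end{theorem}

\begin{proof}
Use stars for the clinching auction. Because it is truthful and acceptable, $x_i^*$ is nondecreasing in $i$'s value, and $U_i^*$ is its integral from zero (Myerson 1981).

Let $b=\min_ib_i$, $T=2\max_iv_i$ and $\delta=T/K$. Choose values $0=z_i^0<z_i^1<\dots<z_i^K=v_i$ with steps of at most $\delta$, such that no two bidders share a positive value. Let $s_i(h,h)$, $h=1,\dots,K$, be an ascending ladder on these values. For each $h$, let $s_i(h,k)$, $k=1,\dots,h$, be a descending ladder with top $s_i(h,h)$.

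A \emph{state} $\sigma=((h_i,k_i))_i$ determines a strategy profile and the values $z_i=z_i^{k_i}$. Write $x(\sigma)$ and $U(\sigma)$ for the resulting allocation and utilities. Write $x^*(\sigma)$ and $U^*(\sigma)$ for those of the clinching auction at the same values. We bound
\[
D(\sigma)=\max_i|x_i(\sigma)-x_i^*(\sigma)|.
\]

\emph{Allocations from utilities.} Put $\kappa_i=(U_i+b_i)/z_i$, and define $\kappa_i^*$ likewise. Then $x_i\le\kappa_i$, with equality exactly when $i$ is exhausted. Let $J$ consist of the $j$ highest-value bidders, for any $j$. The no-trade condition gives
\[
\sum_{i\in J}x_i=\min\Big\{1,\sum_{i\in J}\kappa_i\Big\},
\]
and the same holds with stars. Define
\[
\alpha_i=(x_i^*-\kappa_i)^+,\qquad \beta_i=(\min\{1,\kappa_i\}-\kappa_i^*)^+.
\]
Each sum $\sum_{i\in J}(x_i-x_i^*)$ lies between $-\sum_i\alpha_i$ and $\sum_i\beta_i$. Subtracting consecutive sums yields $D\le\sum_i(\alpha_i+\beta_i)$.

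\emph{Utilities from allocations.} Fix $i$ and $\sigma_{-i}$, and display only $i$'s pair $(h,k)$. The Riemann sums of $x_i^*$ in \eqref{up} and \eqref{down} are within $\delta$ of its integral. Since $D\le1$, we obtain
\begin{align}
U_i(h,k)-U_i^*(h,k)&\le2\delta+\delta\sum_{j<k}D(h,j),\label{hi}\\
U_i^*(h,h)-U_i(h,h)&\le\delta+\delta\sum_{j<h}D(j,j).\label{lo}
\end{align}
If $\beta_i(h,k)>0$, then $\kappa_i^*(h,k)<1$, so $z_i^k>b$. Thus $b\beta_i(h,k)$ is at most the right side of \eqref{hi}.

To bound $\alpha_i$, note that $\kappa_i$ cannot fall as we descend a ladder. Indeed,
\[
z_i^k\kappa_i(h,k)\ge z_i^{k+1}\kappa_i(h,k+1)-(z_i^{k+1}-z_i^k)\,x_i(h,k+1)\ge z_i^k\kappa_i(h,k+1).
\]
So $\kappa_i(h,k)\ge\kappa_i(h,h)$, while $x_i^*(h,k)\le x_i^*(h,h)\le\kappa_i^*(h,h)$. If $\alpha_i(h,k)>0$, then $\kappa_i(h,h)<1$, so $z_i^h>b$. Thus $b\alpha_i(h,k)$ is at most the right side of \eqref{lo}.

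\emph{Closing the estimate.} Let $\lambda=4n/b$ and $\mu=\lambda e^{\lambda T}$, and put
\[
W(\sigma)=\prod_ie^{\lambda k_i\delta+\mu h_i\delta},\qquad N=\max_\sigma D(\sigma)/W(\sigma).
\]
Comparing sums with integrals, and using $K\delta=T$, gives
\[
\delta\sum_{j<k}W(h,j)\le\frac{W(h,k)}{\lambda},\qquad
\delta\sum_{j<h}W(j,j)\le\frac{e^{\lambda T}}{\mu}W(h,k)=\frac{W(h,k)}{\lambda}.
\]
Therefore
\[
D(\sigma)\le\frac nb\Big(3\delta+\frac{2NW(\sigma)}{\lambda}\Big)=\frac{3n\delta}{b}+\frac{NW(\sigma)}2.
\]
As $W\ge1$, this implies $N\le6n\delta/b$. The weights are bounded independently of $K$, so $D=O(\delta)$ uniformly over states. At the state with all $h_i=k_i=K$, inequalities \eqref{hi} and \eqref{lo} also give $|U_i-U_i^*|=O(\delta)$. Both allocations and payments thus converge to those of the clinching auction as $K\to\infty$.
\end{proof}

\begin{example}
Take two bidders with known budgets $16$ and $8$, who value the whole supply at $30$ and $27$. This is an example of Hafalir et al., with the supply rescaled to one. The market clearing revenue is $24$. In the clinching auction $\pi^*=8e$, and bidder 2 leaves with $64e/27$ unspent. By Theorem~\ref{clinch}, no bounded efficient mechanism guarantees more than $24-64e/27\approx17.56$ at this profile.
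\end{example}

\section{Conclusion and Discussion}

We have asked whether an auctioneer who wants Pareto optimality gains from tolerating strategic behavior. For deterministic bounded mechanisms that are individually rational and pay no subsidies, she does not, either in the additive model or with two bidders in the general model when budgets range over intervals. In particular, no redesign of Sort-Cut within this class can guarantee exact Pareto optimality by dominance alone, for one keyword with private budgets or for several keywords. This does not conflict with the results of Hafalir et al., which assume equilibrium play and allow one misplaced bidder.

The proofs use (R) only against strategies that some type of each opponent may play. They therefore apply to any prediction of behavior with this weaker property. For example, in a finite mechanism, the strategies that survive iterated deletion of weakly dominated strategies, type by type, have it by transitivity. So Theorem~\ref{large} also holds for iterated dominance.

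The revelation principle itself is proved only for two bidders. With three, a strategy that does badly at one profile changes the rents of two opponents, and their interaction might reward it at another. Theorem~\ref{clinch} avoids this problem because it needs only ladders that go up and then down. Whether Theorem~\ref{rev} holds for all $n$ is open. We also make no claim about randomized mechanisms, soft budgets, or indivisible goods. With indivisible goods, the small trades behind Proposition~\ref{po} are unavailable.

\section{Appendix}

\subsection{Proof of Proposition \ref{po}}

Let $(x,p)$ be Pareto optimal. Condition (i) holds, since otherwise we could change the allocation and keep the payments. For (ii), let $x'$ be such an allocation, let $j$ be the other bidder, and put $d_l=v_l(x')-v_l(x)$ for $l=1,2$. Then $d_i>0$ and $d_1+d_2>0$, and $d_j<0$ by (i). Suppose $p_i<b_i$. For small $t>0$, the allocation $(1-t)x+tx'$ with payments $p_l+td_l$ respects both budgets. By concavity neither bidder is worse off, and revenue rises. This is a contradiction.

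Conversely, assume (i) and (ii), and let $(x',p')$ be a Pareto improvement. It is individually rational, so it respects the budgets. Utilities and revenue add up to total value, so $x'$ has a higher total value. By (i), one bidder $j$ has a lower value at $x'$, and the other bidder $i$ has a higher one. Then $p_j'<p_j$, and (ii) gives $p_i'\le b_i=p_i$. Revenue falls, a contradiction.

Acceptable outcomes lie in $X\times[0,b_1]\times[0,b_2]$. On this set, individual rationality and (ii) are preserved under limits, by continuity. It remains to check (i). Let $x^r\to x$, where each $x^r$ satisfies (i), and suppose that $v_1(x')>v_1(x)$ and $v_2(x')\ge v_2(x)$. For some $r$ we have $v_1(x^r)<v_1(x')$, and hence $v_2(x^r)>v_2(x')$. Mixing $x'$ with a little of $x^r$ gives an allocation that both bidders value strictly more than $x$. They then value it more than all late terms of the sequence, contradicting (i). The case with the bidders exchanged is the same. \qed

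\subsection{Proof of Proposition \ref{comp}}

Let $q_i(k,l)$ and $\hat q_i(k,l)$ be the values of $v_i$ at the allocations of the two arrays. Put
\[
\gamma=2\delta M+\eta,\qquad \rho=\frac{\min\{b_1,b_2\}}{2M},\qquad \Gamma=\gamma e^{1/\rho}.
\]
We compare $o(k,l)$ with $\hat o(k+1,l)$. The shift by one step takes care of ties. For $1\le k<K$ and $1\le l\le K$, define
\begin{align*}
\Delta_1(k,l)&=q_1(k,l)-\hat q_1(k+1,l),& E_1(k,l)&=\delta\sum_{j<k}\Delta_1(j,l)^+,\\
\Delta_2(k,l)&=\hat q_2(k+1,l)-q_2(k,l),& E_2(k,l)&=\delta\sum_{j<l}\Delta_2(k,j)^+.
\end{align*}
Subtracting \eqref{up} from \eqref{down}, and bounding the last term of \eqref{down} by $\delta M$, gives
\begin{align}
U_1(k,l)-\hat U_1(k+1,l)&\le\delta M+E_1(k,l),\label{e1}\\
\hat U_2(k+1,l)-U_2(k,l)&\le\delta M+E_2(k,l).\label{e2}
\end{align}

\emph{Step 1: a difference in allocations requires an exhausted bidder.} Fix $(k,l)$. Both allocations satisfy Proposition~\ref{po}(i), so $\Delta_1>0$ if and only if $\Delta_2>0$. Suppose both are positive.
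\begin{itemize}
\item Suppose $l\Delta_2\le k\Delta_1$. Then $(k+1)\Delta_1>l\Delta_2$. At the types of $\hat o(k+1,l)$, the allocation of $o(k,l)$ has a higher total value and a higher value for bidder 1. By Proposition~\ref{po}(ii), she pays $b_1$ in $\hat o(k+1,l)$. Individual rationality gives $b_1\le(k+1)\delta M\le2k\delta M$. She pays at most $b_1+\eta$ in $o(k,l)$, so the left side of \eqref{e1} is at least $k\delta\Delta_1-\delta M-\eta$. Hence
\begin{equation}\label{I}
k\delta\ge\rho\qquad\text{and}\qquad l\delta\Delta_2\le k\delta\Delta_1\le\gamma+E_1.
\end{equation}
\item Suppose $l\Delta_2>k\Delta_1$. At the types of $o(k,l)$, the allocation of $\hat o(k+1,l)$ has a higher total value and a higher value for bidder 2. So she pays $b_2$ in $o(k,l)$, and $b_2\le l\delta M$. The left side of \eqref{e2} is then at least $l\delta\Delta_2$. Hence
\begin{equation}\label{II}
l\delta\ge\rho\qquad\text{and}\qquad k\delta\Delta_1\le l\delta\Delta_2\le\gamma+E_2.
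\end{equation}
\end{itemize}

\emph{Step 2: low steps.} Fix $l$ with $l\delta<\rho$. Only \eqref{I} can occur, so $\Delta_1^+\le(\gamma+E_1)/\rho$ for every $k$. By induction on $k$,
\[
\gamma+E_1(k,l)\le\gamma(1+\delta/\rho)^{k-1}\le\Gamma.
\]
Using \eqref{I} again,
\[
\Delta_2(k,l)^+\le\min\{M,\Gamma/(l\delta)\}\le\sqrt{M\Gamma/(l\delta)}.
\]
Likewise, if $k\delta<\rho$ then only \eqref{II} can occur, and $\Delta_1(k,l)^+\le\sqrt{M\Gamma/(k\delta)}$ for every $l$.

\emph{Step 3: all steps.} For $2\le r\le2K-1$, let $H_r$ be the largest value of $\gamma+E_i(k,l)$ over $i\in\{1,2\}$ and $k+l=r$. By Step 1, $\Delta_1(k,l)^+\le H_{k+l}/\rho$ when $k\delta\ge\rho$, and $\Delta_2(k,l)^+\le H_{k+l}/\rho$ when $l\delta\ge\rho$. Step 2 covers the other terms of $E_1$ and $E_2$. Since $\delta\sum_{j=1}^K(j\delta)^{-1/2}\le2$, we get
\[
H_r\le\gamma+2\sqrt{M\Gamma}+\frac\delta\rho\sum_{r'<r}H_{r'}.
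\]
By induction on $r$,
\[
H_r\le\big(\gamma+2\sqrt{M\Gamma}\big)(1+\delta/\rho)^{r-2}\le\varepsilon(\gamma),
\qquad\text{where }\ \varepsilon(\gamma)=e^{2/\rho}\Big(\gamma+2\sqrt{M\gamma e^{1/\rho}}\Big).
\]
Finally, \eqref{down} and \eqref{up} at the top of bidder 1's ladders give
\[
U_1(K,K)-\hat U_1(K,K)\le2\delta M+E_1(K-1,K)\le H_{2K-1}\le\varepsilon(\gamma).
\]
This is the required bound. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ausubel, L. (2004). An efficient ascending-bid auction for multiple objects. \emph{American Economic Review} 94.

Babaioff, M., R. Lavi, and E. Pavlov (2009). Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{Journal of the ACM} 56.

Baisa, B. (2020). Efficient multiunit auctions for normal goods. \emph{Theoretical Economics} 15.

Bhattacharya, S., V. Conitzer, K. Munagala, and L. Xia (2010). Incentive compatible budget elicitation in multi-unit auctions. \emph{SODA}.

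B\"orgers, T. (1991). Undominated strategies and coordination in normalform games. \emph{Social Choice and Welfare} 8.

Carroll, G. (2014). A complexity result for undominated-strategy implementation. Working paper.

Dobzinski, S., R. Lavi, and N. Nisan (2012). Multi-unit auctions with budget limits. \emph{Games and Economic Behavior} 74. First version in \emph{FOCS} 2008.

D\"utting, P., M. Henzinger, and M. Starnberger (2015). Auctions for heterogeneous items and budget limits. \emph{ACM Transactions on Economics and Computation} 4. arXiv:1209.6448.

Fiat, A., S. Leonardi, J. Saia, and P. Sankowski (2011). Single valued combinatorial auctions with budgets. \emph{EC}.

Goel, G., V. Mirrokni, and R. Paes Leme (2015). Polyhedral clinching auctions and the AdWords polytope. \emph{Journal of the ACM} 62. arXiv:1201.0404.

Hafalir, I., R. Ravi, and A. Sayedi (2012). A near Pareto optimal auction with budget constraints. \emph{Games and Economic Behavior} 74, 699--708. Circulated as \emph{Multi-unit auctions with budget constraints}.

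Holmstr\"om, B. (1979). Groves' scheme on restricted domains. \emph{Econometrica} 47.

Jackson, M. (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies} 59.

Lavi, R., and M. May (2012). A note on the incompatibility of strategy-proofness and Pareto-optimality in quasi-linear settings with public budgets. \emph{Economics Letters} 115.

Mukherjee, S., N. Muto, E. Ramaekers, and A. Sen (2019). Implementation in undominated strategies by bounded mechanisms: The Pareto correspondence and a generalization. \emph{Journal of Economic Theory} 180.

Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6.

Yamashita, T. (2015). Implementation in weakly undominated strategies: Optimality of second-price auction and posted-price mechanism. \emph{Review of Economic Studies} 82.

\endgroup
\end{document}
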